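# Sharp adaptive detection of a high-dimensional signal with any number of levels

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* minimax hypothesis testing, adaptation, sharp asymptotics of error probabilities.

## Abstract

An unknown vector $v\in\mathbb R^n$ is observed in standard Gaussian noise, and the hypothesis $v=0$ is tested. Ingster (1999) found the sharp adaptive asymptotics for signals whose nonzero coordinates share one unknown magnitude. The critical value of his detection index $u_n(v)$ is then $\sqrt{\log\log n}$.

We find the sharp asymptotics of the minimax second kind error against signals with $u_n(v)\ge u$ and at most $m$ unknown magnitudes, for every growth rate of $m$. The limit is degenerate, infinitely divisible or Gaussian, according to that rate. With no restriction on the magnitudes, the error at level $\alpha$ is
$$\Phi\big(t_\alpha-\kappa u^2(\log n)^{-1/4}\big)+o(1),$$
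with an explicit constant $\kappa\approx2.038$. We also show that, under the assumptions of Ingster's theorem on curved boundaries, his alternative can be enlarged by signals with several magnitudes at no cost.

## 1 Statement of the problems

We observe $x=v+\varepsilon$, where $\varepsilon$ is a standard Gaussian vector in $\mathbb R^n$. Fix $\alpha\in(0,1)$. For a randomized test $\psi$ of $H_0:v=0$ and a set $V\subset\mathbb R^n$, put
$$\beta_n(\psi,v)=E_v(1-\psi),\qquad \beta_n(\alpha,V)=\inf_{E_0\psi\le\alpha}\ \sup_{v\in V}\beta_n(\psi,v),$$
with $\sup\emptyset=0$. We write $\Phi,\varphi,t_\alpha$ for the standard normal distribution function, density and $(1-\alpha)$-quantile. The letter $\varepsilon$ also denotes a scalar standard normal variable.

The *levels* of $v$ are the distinct nonzero values of $|v_i|$. Define
$$\xi(x,b)=e^{-b^2/2}\cosh bx-1,\qquad Z_v(x)=\frac1n\sum_i\xi(x,v_i),\qquad u_n^2(v)=nE\big[Z_v^2(\varepsilon);\,Z_v(\varepsilon)<1\big].$$
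For a signal with one level, $u_n(v)$ is exactly the index (2.6) of Ingster [9]. We study the alternatives
$$V_n(m,u)=\{v\in\mathbb R^n:\ v\text{ has at most }m\text{ levels},\ u_n(v)\ge u\}.$$
The levels, their multiplicities, the positions and the signs are unknown and unrestricted. The case $m=1$ is the adaptive multichannel problem of [9]. The case $m=n$ imposes no structure on the signal.

Section 2 reviews earlier work, and Section 3 states the results. Lower bounds are proved in Section 4 and upper bounds in Section 5. The technical lemmas are proved in the Appendix.

Throughout, $n\to\infty$ and
$$L=\sqrt{(\log n)/2},\qquad H=\sqrt{2\log L},\qquad D=(\log L)^{2/3},\qquad K(s)=e^{-s^2/2},$$
$$I^\circ=[D,L-D],\qquad I=[D/2,L-D/2].$$
A quantity is *negligible* if it is $O(L^{-A})$ for every $A$; an example is $e^{-cD^2}$. In the proofs, $\approx$ means that the difference is negligible, and "whp" means with probability tending to one. Constants $c,C$ may change from line to line.

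## 2 Previous results

### 2.1 One level

For one known level of known multiplicity, Ingster [8] found Gaussian, infinitely divisible and degenerate asymptotics.

The main theorem of [9] treats an unknown parameter $\theta$. It covers the multichannel problem and a problem on $l_q$-balls with an $l_p$-ball removed, where $p,q$ are bounded away from zero and $p=o(\log n)$. In both problems, $\theta$ determines a least favorable prior with one level $b(\theta)$ and index $u_n(\theta)$.

Put $z(b)=b$ for $b\le L+1$, and $z(b)=L+1+\log(b-L)$ otherwise. Let $0\le z_1<z_2\le L+1+\log L-c$ for a fixed $c>0$. Let the functions $w_n>0$ on $[z_1,z_2]$ satisfy:

- **W1.** The functions $w_n^2$ are uniformly Lipschitz.
- **W2.** $\inf w_n\to\infty$.
- **W3.** $\int_{z_1}^{z_2}\Phi(-w_n(z))\,dz\asymp1$.

Let $V_n(\Theta_n)$ be the union of the alternatives with $z=z(b(\theta))\in[z_1,z_2]$ and $u_n(\theta)\ge w_n(z)+R_n$. Theorems 3.3 and 3.4 and Corollary 3.1 of [9] give
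$$\beta_n(\alpha,V_n(\Theta_n))=(1-\alpha)\Phi(-R_n)+o(1).\tag{2.1}$$
The constant boundary on the full range is $\sqrt{\log\log n}+o(1)$; see Corollary 3.2 there.

### 2.2 Later work

Higher criticism attains the first-order detection boundary adaptively [5], also for general sparse mixtures [2]. Ditzhaus and Janssen [4] studied limiting power on the boundary for a specified mixture. Hall and Stewart [6] and Porter and Stewart [11] studied the finer effects of adaptation in two-component mixtures. We know of no sharp minimax result for an unknown signal with a growing or unrestricted number of levels.

Two results for other models are related. Zheng and Wang [15] obtained a risk of the form $\Phi^m$ for subpolynomially many planted submatrices, and showed that it can fail for polynomially many. For the positive orthant in dimension $d$, the separation rate is $d^{1/4}$ [14]. Our unrestricted rate is the analogue with $d=L$.

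### 2.3 Tools

Let $G$ be the centered stationary Gaussian process with covariance $K$. Its role in normal mixtures goes back to Hartigan [7] and Bickel and Chernoff [1]. We borrow truncated likelihood ratios from [8, 9], and the change of measure in Section 6.3 is in the style of Siegmund and Yakir [13]. We use four known facts.

**(T1)** [3, Theorem 1(i)] If a centered Gaussian vector $(G_j)$ has unit variances and covariance matrix at most $\operatorname{diag}(1/p_j)$, then $P(G_j\le y_j\ \forall j)\le\prod_j\Phi(y_j)^{p_j}$.

**(T2)** Yurinskii's coupling [10, Chapter 10]. Let $Y_i\in\mathbb R^d$ be independent and centered, let $\delta>0$, and put $B=d\delta^{-3}\sum E|Y_i|^3$. There is a centered Gaussian vector, with the covariance of $\sum Y_i$, that is within $3\delta$ of this sum except with probability $CB(1+|\log B|/d)$.

**(T3)** Rice's formula gives $P(\max_{[0,\ell]}G>y)\le(1+\ell)e^{-y^2/2}$ for $y>0$. Mehler's formula gives $|\operatorname{Cov}(\phi(G(0)),\phi(G(s)))|\le K(s)E\phi^2(\varepsilon)$.

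**(T4)** The function $\varphi(y)/\Phi(-y)$ is convex [12].

## 3 Main results

### 3.1 Any number of levels

Put
$$J(y)=\int_{\mathbb R}\big(e^{yK(s)}-1\big)\,ds=\sqrt{2\pi}\sum_{j\ge1}\frac{y^j}{j!\sqrt j}.$$
The strictly convex function $J(y)/y^2$ has a unique minimizer $y_*>0$, numerically $1.998$. For sequences of integers $m\ge1$ and reals $u>0$, define
$$a^2=\max(y_*,u^2/m),\qquad k=u^2/a^2\le m.$$
The least favorable signals will have about $k$ widely spaced levels, each of index about $a$. Passing to subsequences, we may assume that
$$\log m/\log L\to\gamma\in[0,\infty].$$

**Theorem 3.1.**

*1) Degenerate case. If $\gamma=0$, then*
$$\beta_n(\alpha,V_n(m,u))=(1-\alpha)\,\Phi^m\big(H-u/\sqrt m\big)+o(1).$$

*2) Infinitely divisible case. Let $0<\gamma<1/4$ and $m\Phi(a-H)\to\lambda\in(0,\infty)$. Put*
$$r=1-\sqrt\gamma,\qquad \nu=2\pi\lambda(1-r)/\sqrt r,\qquad \Pi((y,\infty))=(2\pi)^{-1}(\nu/y)^{1/r}.$$
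*Then $\beta_n(\alpha,V_n(m,u))$ converges to the second kind error of the level $\alpha$ Neyman–Pearson test of intensity $\Pi(dy)$ against intensity $(1+y)\Pi(dy)$, for a Poisson process on $(0,\infty)$.*

*3) Gaussian case. Let $\gamma\ge1/4$, $a\le H$, and*
$$k^2J(a^2)\,\Phi(H-2a)/L\to\sigma^2\in(0,\infty).$$
*Then $\beta_n(\alpha,V_n(m,u))\to\Phi(t_\alpha-\sigma)$.*

Every value of $\lambda$ or $\sigma$ arises from some sequence $u$, and the limits run from $1-\alpha$ to $0$. Since the error is nonincreasing in $u$, the theorem also settles all $u$ outside these critical windows.

The critical value of $u^2$ is asymptotic to
$$(1-\sqrt\gamma)^2\,m\log\log n\quad(0\le\gamma\le\tfrac14),\qquad (\tfrac12-\gamma)\,m\log\log n\quad(\tfrac14\le\gamma<\tfrac12).$$
For $m=1$ we recover Ingster's constant-boundary formula for the multichannel problem. Taking $m=n$ gives the following.

**Corollary 3.1.** *Let $\kappa=2^{1/4}\sqrt{J(y_*)}/y_*$, numerically $2.038$. For every sequence $u>0$,*
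$$\beta_n\big(\alpha,\{v\in\mathbb R^n:u_n(v)\ge u\}\big)=\Phi\Big(t_\alpha-\frac{\kappa u^2}{(\log n)^{1/4}}\Big)+o(1).$$

Thus adaptation to all signals requires an index of order $(\log n)^{1/8}$, against $\sqrt{\log\log n}$ for one level.

### 3.2 Curved boundaries

For a measure $\mu=\sum_j\mu_j\delta_{t_j}$ with finitely many distinct atoms and $\mu_j>0$, write
$$h=K*\mu,\qquad h_j=h(t_j),\qquad p_j=\mu_j/h_j\in(0,1],\qquad \mathcal E(\mu)=\int h\,d\mu=\sum_jp_jh_j^2.$$
The weight $p_j$ is close to one for an isolated atom, and is smaller when neighbors overlap it. To a signal $v$ we attach the measure
$$\mu_v=(2n)^{-1/2}\sum_{i:\,|v_i|\in I^\circ}e^{v_i^2/2}\,\delta_{|v_i|}.$$

**Theorem 3.2.** *Under the assumptions of (2.1), put $\delta_n=(\inf w_n)^{-1/2}$ and, with $\mu=\mu_v$,*
$$Q_n(v)=\prod_{j:\,t_j\in[z_1,z_2]}\Phi\big(w_n(t_j)+\delta_n-h_j\big)^{p_j}.$$
*There are level $\alpha$ tests with $\beta_n(\psi,v)\le(1-\alpha)Q_n(v)+o(1)$ uniformly in $v\in\mathbb R^n$. Moreover,*
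$$\beta_n\big(\alpha,\ V_n(\Theta_n)\cup\{v:Q_n(v)\le\Phi(-R_n)\}\big)=(1-\alpha)\Phi(-R_n)+o(1).$$

The last assertion uses (2.1). All our other assertions are proved without it.

## 4 Lower bounds

### 4.1 Method of construction

We transfer priors from the Gaussian model in which $h+G$ is observed.

**Lemma 4.1.** *Suppose that under a prior $\pi$, whp, $\mu$ has at most $m$ atoms, all in $I^\circ$, with $\mu(\mathbb R)\le L$ and $\mathcal E(\mu)\ge u^2+1/L$. Put*
$$\Lambda=\int\exp\Big(\int G\,d\mu-\mathcal E(\mu)/2\Big)\,\pi(d\mu).$$
*Then $\beta_n(\alpha,V_n(m,u))\ge E\min(\Lambda,c)-c\alpha-o(1)$ for every fixed $c>0$.*

The proof is in Section 6.1.

**Independent blocks.** Let $\Delta_1,\dots,\Delta_N\subset I^\circ$ be intervals of length at least one, at mutual distances at least $D$. Write $G(t)=(2/\pi)^{1/4}\int e^{-(t-y)^2}dW(y)$ with a white noise $W$. Define $G_l$ by keeping $W$ within $D/2$ of $\Delta_l$ and using fresh independent noise elsewhere. The $G_l$ are independent copies of $G$. On $\Delta_l$, both $G-G_l$ and its derivative have negligible variance. Hence
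$$\max_l\sup_{\Delta_l}|G-G_l|\le L^{-5}\quad\text{whp}.\tag{4.1}$$

**Parameters for $\gamma>0$.** For $a\le H$,
$$\log\big(J(a^2)\Phi(H-2a)\big)=a^2-(2a-H)_+^2/2+o(H^2),$$
and the main term increases with $a$. The assumptions of Theorem 3.1 therefore give, for some $\epsilon>0$,
$$0<\gamma\le\tfrac14:\qquad k=m=e^{(H-a)^2/2+o(H^2)},\qquad a/H\to r=1-\sqrt\gamma;\tag{4.2}$$
$$\gamma>\tfrac14:\qquad L^{1/4+\epsilon}\le k=O(\sqrt L),\qquad e^{a^2}\le L^{1/2-\epsilon},\qquad k^2J(a^2)/L\to\sigma^2.\tag{4.3}$$

For $\gamma>0$, put $\ell=H^2$ and take a shift $U\in[0,\ell+D]$. The blocks are the intervals $U+j(\ell+D)+[0,\ell]$, $j\in\mathbb Z$, contained in $I^\circ$. Their number is $N\sim L/\ell$. For $\rho\sim k/L$, define
$$Y_l(X)=\rho\int_{\Delta_l}e^{aX(t)-a^2/2}dt,$$
$$S(X)=\begin{cases}\sum_l\big(\log(1+Y_l(X))-\rho\ell\big),&0<\gamma\le1/4,\\[2pt] \rho\int_I\big(e^{aX(t)-a^2/2}-1\big)dt,&\gamma>1/4.\end{cases}$$

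**The limit problem.** Let $S_\infty$ be its log-likelihood ratio under the null hypothesis. Under the alternative, this ratio has the law of $S_\infty+\Sigma$, with $\Sigma$ independent of $S_\infty$:

- If $\gamma\ge1/4$, then $S_\infty\sim N(-\sigma^2/2,\sigma^2)$ and $\Sigma=\sigma^2$.
- If $0<\gamma<1/4$, then $\log Ee^{i\theta S_\infty}=\int((1+y)^{i\theta}-1-i\theta y)\,\Pi(dy)$. Here $\Sigma$ is the sum of $\log(1+y)$ over a Poisson process of intensity $y\Pi(dy)$.

The law of $S_\infty$ is continuous. With $s_\alpha$ its $(1-\alpha)$-quantile, the limit claimed in cases 2) and 3) is
$$P(S_\infty+\Sigma\le s_\alpha)=\sup_{c>0}\big(E\min(e^{S_\infty},c)-c\alpha\big).\tag{4.4}$$

Call a continuous $\phi:[0,\infty)\to\mathbb C$ *admissible* if it is differentiable at $0$ and $|\phi(y)|\le C\min(y,1)$. Put $\mathcal L(\phi)=\int\phi(y)\,y\,\Pi(dy)$ if $\gamma<1/4$, and $\mathcal L(\phi)=\sigma^2\phi'(0)$ if $\gamma=1/4$.

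**Lemma 4.2.** *Let $0<\gamma\le1/4$ and let $\phi$ be admissible. Put $X=G+aK$ and $Y=\rho\int_\Delta e^{aX-a^2/2}$, where $\Delta\ni0$ is an interval of length at most $\ell$. Then $kE|\phi(Y)|=O(1)$ uniformly in $\Delta$. Uniformly over $\Delta\supset[-1,1]$, and for each fixed $\epsilon>0$,*
$$kE\phi(Y)\to\mathcal L(\phi),\qquad kE\big[\phi(Y);\,|X(0)-H|\le\epsilon H\big]\to\mathcal L(\phi).$$

**Lemma 4.3.** *If $\gamma>0$, then $\sum_l\log(1-\rho\ell+Y_l(G_l))\Rightarrow S_\infty$. Also $S(G)\Rightarrow S_\infty$ if $0<\gamma\le1/4$, and $S(G)\Rightarrow N(0,\sigma^2)$ if $\gamma>1/4$.*

Both lemmas are proved in Section 6.3. They use only the limit relations for $(k,a)$. These relations persist if $k$ is multiplied by $1+o(1)$ and $a$ is changed by $o(1/H)$.

### 4.2 Proof of the lower bounds of Theorem 3.1

**The case $\gamma>0$.** Put $\eta=k^{-1/3}$, take $U=0$, and choose $\rho$ so that $N\rho\ell=k(1-\eta)$. Independently for each block, with probability $\rho\ell$, place an atom of mass $a'=a\sqrt{1+3\eta}$ at a uniform point of the block.

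Whp the number of atoms lies in $[k(1-2\eta),k]$, so Lemma 4.1 applies. Distinct atoms contribute negligible cross terms to $\mathcal E$. By (4.1),
$$\Lambda=(1+o_P(1))\prod_l\big(1-\rho\ell+Y_l(G_l)\big),$$
where $Y_l$ is formed with $a'=a+o(1/H)$. Lemma 4.3 and (4.4) give the bound.

**The case $\gamma=0$.** By monotonicity in $u$ and a subsequence argument, it suffices, for both the lower and upper bounds, to consider $\Phi^m(H-u/\sqrt m)\to q\in(0,1)$. Then $a=u/\sqrt m$, and $d=H-a$ satisfies
$$d\ge-C,\qquad d=o(H),\qquad m\Phi(-d)\asymp1.\tag{4.5}$$

For the lower bound, increase $a^2$ by $1/L$, which does not change $q$. Take $m$ blocks of length $\ell\sim L/m$, and put one uniformly located atom of mass $a$ in each. By (4.1), $\Lambda\ge(1-o_P(1))\prod_l\Lambda_l$, where
$$\Lambda_l=\ell^{-1}\int_{\Delta_l}e^{aG_l-a^2/2}\,\mathbf 1\{G_l\le H\}\,dt$$
are independent with mean $\Phi(d)$.

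Let $V=G(0)+G(s)$. Tilting its law by $e^{HV/2}$ and bounding the tilted density by one, we get
$$E\big[e^{aV-a^2};\,V\le2H\big]\le\frac{e^{-d^2+H^2(1+K(s))/4}}{a-H/2}\le\frac{CL}{H}\,e^{-d^2-H^2(1-K(s))/4}.$$
The integral of the right side over $|s|\le D$ is $O(Le^{-d^2}H^{-2})$. By (T3), the covariances at lags $|s|>D$ have negligible integral. With (4.5), this gives
$$m\operatorname{Var}\Lambda_l\le Cm^2e^{-d^2}H^{-2}+o(1)\le C(1+|d|)^2H^{-2}+o(1)\to0.$$
Hence $\prod_l\Lambda_l\to q$ in probability. Lemma 4.1 with $c=q$ gives the lower bound $(1-\alpha)q$. ∎

## 5 Upper bounds

### 5.1 Test procedures

Take a grid in $I$ of mesh at most $L^{-10}$, with $O(L^{11})$ points, that contains the endpoints of $I^\circ$. At grid points put
$$g_t(x)=(2n)^{-1/2}\exp\big(t\min(|x|,2L-1)-t^2\big),\qquad X_n(t)=\sum_i\big(g_t(x_i)-Eg_t(\varepsilon)\big).$$
Extend $X_n$ to $I$ by using the nearest grid point.

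**Lemma 5.1.** *Uniformly over $v$ with $\mu_v(\mathbb R)\le L$, there is a coupling under which, whp, $X_n\ge K*\mu_v+G-L^{-5}$ on $I$. For $v=0$ there is a coupling with $\sup_I|X_n-G|\le L^{-5}$ whp.*

The next lemma deals with levels outside $I^\circ$.

**Lemma 5.2.** *There are tests $\psi^0$ with $E_0\psi^0\to0$ and the following property. If $\beta_n(\psi^0,v)$ stays bounded away from zero along a sequence of signals, then eventually*
$$\mu_v(\mathbb R)\le L,\qquad u_n^2(v)\le\mathcal E(\mu_v)+o(H^2).$$
*Moreover, $u_n^2(v)\le\mathcal E(\mu_v)$ whenever all levels of $v$ lie in $I^\circ$.*

These lemmas are proved in Sections 6.1 and 6.2. Each of our tests rejects when $\psi^0$ does. It also rejects as follows.

- **Case $\gamma=0$.** Reject if $\max_IX_n>H+2\delta$, where $\delta=(H(1+|d|))^{-1/2}$. Otherwise reject with probability $\alpha$.
- **Case $0<\gamma\le1/4$.** Draw the shift $U$ uniformly. Reject if $\max_IX_n>3H/2$ or $S(X_n)>s_\alpha$.
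- **Case $\gamma>1/4$.** Reject if $\max_IX_n>3H/2$ or $S(X_n)>\sigma t_\alpha$.
- **Theorem 3.2.** Reject if $X_n(t)>w_n(t)+\delta_n/2$ for some $t\in I^\circ\cap[z_1,z_2]$. Otherwise reject with probability $\alpha$.

Here $\rho=k/L$. Level $\alpha+o(1)$ is enough, since a test can be multiplied by $1-o(1)$.

### 5.2 The first kind errors

For $\gamma=0$, (T3) gives $P(\max_IG>H+\delta)\le2e^{-H\delta}\to0$, and Lemma 5.1 applies.

For $\gamma>0$, the maximum exceeds $3H/2$ with probability $o(1)$. A uniform perturbation of $G$ by $O(L^{-5})$ changes $S(G)$ by $o_P(1)$. Lemmas 4.3 and 5.1 now give level $\alpha+o(1)$.

For Theorem 3.2, W3 gives $\inf w_n=O(H)$, so $\delta_n\gg L^{-5}$. By W2 and W3, $z_2-z_1\to\infty$. Divide $[z_1,z_2]$ into cells with lengths in $[1,2]$. If $w$ is the minimum of $w_n$ on a cell, then (T3) and W1 give
$$P\Big(\max_{\rm cell}G>w+\delta_n/3\Big)\le Cwe^{-w\delta_n/3}\int_{\rm cell}\Phi(-w_n(z))\,dz.$$
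The factor $we^{-w\delta_n/3}$ tends to zero uniformly over $w\ge\delta_n^{-2}$. By W3, the sum over cells is $o(1)$.

### 5.3 The second kind errors

It suffices to consider a sequence of signals along which the error stays bounded away from zero. Put $\mu=\mu_v$. Lemma 5.2 gives $\mu(\mathbb R)\le L$, so Lemma 5.1 applies.

**A product inequality.** For real numbers $c_j$, the inequality $2c_ic_j\le c_i^2\mu_j/\mu_i+c_j^2\mu_i/\mu_j$ gives
$$\sum_{i,j}K(t_i-t_j)c_ic_j\le\sum_ic_i^2/p_i.$$
By (T1), however closely the atoms are spaced,
$$P\big(h_j+G(t_j)\le y_j\ \forall j\big)\le\prod_j\Phi(y_j-h_j)^{p_j}.\tag{5.1}$$

**Proof of Theorem 3.2.** Apply (5.1) with $y_j=w_n(t_j)+\delta_n$ on $[z_1,z_2]$ and $y_j=\infty$ elsewhere. Before the final randomization, our test has level $o(1)$ and error at most $Q_n(v)+o(1)$. This proves the first assertion.

Letting $\alpha\to0$ slowly in (2.1) gives tests of level $o(1)$ with error at most $\Phi(-R_n)+o(1)$ on $V_n(\Theta_n)$. Reject if either of these two tests of level $o(1)$ rejects, and otherwise reject with probability $\alpha$. This gives the upper bound for the union. The lower bound is (2.1). ∎

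**The case $\gamma=0$.** Put $F(c)=-\log\Phi(H+3\delta-c)$. By (5.1), the error before randomization is at most
$$\exp\Big(-\sum_jp_jF(h_j)\Big)+o(1).$$
Since $\delta(1+|d|)\to0$, we have $e^{-mF(a)}\to q$.

Let $A=F'(a)/(2a)$ and $B=Aa^2-F(a)$. Because $a-H$ is bounded above, both $F'(a)/F(a)$ and $F''(a)/F'(a)$ are bounded away from zero. Hence $B\sim Aa^2$ and $F''(a)>2A$.

By (T4), $F'(c)-2Ac$ is convex, and it crosses zero upwards at $a$. So the minimum of $F(c)-Ac^2+B$ over $c\ge0$ is attained at $0$ or at $a$, and it is nonnegative. Therefore
$$\sum_jp_jF(h_j)\ge A\,\mathcal E(\mu)-B\sum_jp_j.$$
If all levels lie in $I^\circ$, the right side is at least $Au^2-Bm=mF(a)$. Otherwise $\mu$ has at most $m-1$ atoms, and the right side is at least
$$mF(a)+B-o(AH^2)\ge mF(a).$$
The error is thus at most $(1-\alpha)q+o(1)$.

In the remaining cases, the maximum test and Lemma 5.2 allow us to assume that
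$$\mu\text{ has at most }m\text{ atoms, all in }I^\circ,\quad\mu(\mathbb R)\le L,\quad\mathcal E(\mu)\ge u^2-o(H^2),\quad h\le2H.\tag{5.2}$$
We need two extremal statements, proved in Section 6.4.

**Lemma 5.3.** *Assume (5.2) and $\gamma>1/4$. There is a function $\omega$ such that*
$$0\le\omega\le e^{ah}-1,\qquad \sup\omega\le e^{a^2}L^{o(1)},\qquad \int_I\omega\ge(1-o(1))\,kJ(a^2).$$

**Lemma 5.4.** *Assume (5.2) and $0<\gamma\le1/4$. There are at most $m$ points $s_j\in I^\circ$, at mutual distances at least one, and heights $c_j$ with $|c_j-a|\le H^{-1/2}$, such that $h\ge c_jK(\cdot-s_j)$ for every $j$ and*
$$\sum_je^{\theta(c_j-a)}\ge(1-o(1))\,m.$$
*The last bound is uniform in $\theta\in[\epsilon H,H]$, for each fixed $\epsilon>0$.*

**The case $\gamma>1/4$.** Put $\eta(t)=e^{aG(t)-a^2/2}\,\mathbf 1\{G(t)\le a+\sqrt H\}$. Then $E\eta\to1$ and $E\eta^2\le e^{a^2/2}L^{o(1)}$. Lemmas 5.1 and 5.3 give
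$$S(X_n)\ge S(G)+(1-o(1))\,\rho\int_I\omega\eta-o_P(1).$$
The mean of $\rho\int_I\omega\eta$ is at least $\sigma^2-o(1)$. By (T3) and (4.3), its variance divided by its squared mean is at most
$$\frac{C\,E\eta^2\,\sup\omega}{\int_I\omega}\le\frac{L^{o(1)}e^{a^2/2}}{k}\to0.$$
Hence $S(X_n)\ge S(G)+\sigma^2-o_P(1)$, and the error is at most $\Phi(t_\alpha-\sigma)+o(1)$.

**The case $0<\gamma\le1/4$.** Fix a small $\epsilon>0$. Call $s_j$ *retained* if $[s_j-1,s_j+1]$ lies in a block $\Delta_l$. For such a point put
$$\tilde Y_j=\rho\int_{-1}^1e^{a(G_l(s_j+s)+c_jK(s))-a^2/2}ds,\qquad A_j=\{|c_j+G_l(s_j)-H|\le\epsilon H\}.$$

Let $\phi\ge0$ be admissible. The number $e_j=E[\phi(\tilde Y_j);A_j]$ depends only on $c_j$, so it is defined for every $j$. In the notation of Lemma 4.2 with $\Delta=[-1,1]$, the Cameron–Martin formula gives
$$e_j=E\Big[\phi(Y)\,e^{(c_j-a)(X(0)-a)-(c_j-a)^2/2};\ |X(0)-H|\le\epsilon H\Big].$$
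Lemmas 5.4 and 4.2 now yield $\sum_je_j\ge\mathcal L(\phi)-o(1)$.

Each $e_j$ is $O(L^{-c})$, so the $O(\ell)$ points within $\ell+1$ of the ends of $I^\circ$ contribute $o(1)$. Any other point fails to be retained with probability $O(D/\ell)\to0$. By Markov's inequality, whp over $U$ the same lower bound holds for the sum over retained points. We condition on $U$.

Put $Y_l^*=\tilde Y_j$ if $A_j$ is the only one of these events in block $l$ that occurs. Put $Y_l^*=0$ if none or several occur. There are $O(m\ell)$ pairs of points sharing a block. For each pair, the tail bound for $G_l(s_i)+G_l(s_j)$ gives
$$P(A_i\cap A_j)\le\exp\Big(-\frac{(H-a-2\epsilon H)^2}{1+K(1)}\Big).$$
By (4.2) and $K(1)<1$, the sum over pairs tends to zero if $\epsilon$ is small. Consequently,
$$\sum_lE\phi(Y_l^*)\ge\mathcal L(\phi)-o(1),\qquad\max_lP(Y_l^*>0)\to0.\tag{5.3}$$

At most $m=o(N)$ blocks contain a retained point, and $m\rho\ell\to0$. Discarding the signal in all other blocks gives
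$$S(X_n)\ge S'+\Sigma_n-o_P(1),\qquad\Sigma_n=\sum_l\log(1+Y_l^*).$$
Here $S'$ is the sum of the null terms over those other blocks, formed with the $G_l$. It is independent of $\Sigma_n$. It omits only $o(N)$ of $N$ identically distributed terms, so $S'\Rightarrow S_\infty$.

If $\gamma=1/4$, apply (5.3) to $\phi(y)=\min(\log(1+y),\epsilon')$. The sum $\sum_l\phi(Y_l^*)$ has mean at least $\sigma^2-o(1)$, and variance at most $\epsilon'$ times its mean. Since $\epsilon'>0$ is arbitrary, $\Sigma_n\ge\sigma^2-o_P(1)$.

If $\gamma<1/4$, take finitely many disjoint bounded open intervals $O$, away from zero. By (5.3),
$$\liminf\sum_lP(Y_l^*\in O)\ge\int_Oy\,\Pi(dy).$$
Thin the independent variables $Y_l^*$ so that equality holds in the limit. Their counts in these intervals then converge to independent Poisson variables. Refining and enlarging the family of intervals gives $\limsup P(\Sigma_n\le s)\le P(\Sigma\le s)$ for every $s$.

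In both cases the error is at most $P(S_\infty+\Sigma\le s_\alpha)+o(1)$. This completes the proof of Theorem 3.1. ∎

## 6 Appendix

### 6.1 Proofs of Lemmas 5.1 and 4.1

Put $f_t(x)=\sqrt{2/n}\,e^{-t^2/2}\xi(x,t)$. If all levels of $v$ lie in $I^\circ$, then $Z_v=\int f_t\,\mu_v(dt)$. Under the standard normal law, for $s,t\in I$,
$$Ef_t=0,\qquad nEf_sf_t=K(s-t)(1-e^{-st})^2,\qquad0\le g_t\le e^{-L}.\tag{6.1}$$
Uniformly in $t,b\in I$, we also have
$$nE(f_t-g_t)^2\approx0,\qquad nE[f_t^2;|\varepsilon|>2L-1]\approx0,\qquad\sqrt{2n}\,e^{-b^2/2}Eg_t(b+\varepsilon)\approx K(t-b).\tag{6.2}$$
Indeed, $|f_t-g_t|\le2n^{-1/2}e^{-t^2/2}$ on $|x|\le2L-1$. The remaining estimates follow by completing the square. The tilted means $2t$ and $t+b$ lie in $[D,2L-D]$, so the omitted Gaussian tails are negligible.

*Proof of Lemma 5.1.* Let $v=0$, and apply (T2) to the grid values of $X_n$. Here $d=O(L^{11})$ and $\sum E|Y_i|^3\le Cd^{3/2}e^{-L}$, so we may take $\delta=L^{-7}$.

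By (6.1) and (6.2), the covariance matrix differs negligibly from that of $G$. So does its square root, since $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ for positive semidefinite matrices. Finally, $\sup_I|G'|\le L$ whp. This proves the null coupling.

For general $v$, note that $g_t$ is nondecreasing in $|x|$. Replacing by zero every coordinate with $|v_i|\notin I^\circ$ therefore makes $X_n$ stochastically smaller. After this replacement, at most $\sqrt{2n}\,L$ coordinates are nonzero, and $X_n$ differs from its null version by
$$\sum_{i:\,v_i\ne0}\big(g_t(v_i+\varepsilon_i)-g_t(\varepsilon_i)\big).$$
By (6.1) and (6.2), this sum has mean $\approx h(t)$ and variance $O(Le^{-L})$. Chebyshev's inequality on the grid and the bound $|h'|\le L$ finish the proof. ∎

*Proof of Lemma 4.1.* Conditioning $\pi$ on the stated event changes $\Lambda$ by $o(1)$ in mean. Rounding the atoms to the grid then multiplies $\Lambda$ by $1+o_P(1)$ and leaves $\mathcal E(\mu)\ge u^2+1/(2L)$.

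Given $\mu$, draw the $v_i$ independently. Give each of the values $\pm t_j$ probability $\mu_j(2n)^{-1/2}e^{-t_j^2/2}$, and give the remaining probability to zero. Then $\mu_v\{t_j\}$ has mean $\mu_j$ and variance at most $Ln^{-1/4}$. So $\mu_v-\mu$ has negligible total variation whp.

On that event, $|Z_v|<1$ for $|x|\le2L-1$, and (6.1)–(6.2) give $u_n^2(v)\approx\mathcal E(\mu)$. Thus $v\in V_n(m,u)$ whp.

Given $\mu$, the likelihood ratio is $\prod_i(1+Z(x_i))$, where $Z=\int f_t\,d\mu\ge-\delta$ with $\delta=2Ln^{-1/2}$. Under the null hypothesis, (6.1) and (6.2) show that
$$\sum_if_t(x_i)-X_n(t)\qquad\text{and}\qquad\sum_if_s(x_i)f_t(x_i)-K(s-t)$$
have negligible absolute means at grid points. For the second quantity, replace $f$ by $g$ and bound the variance using $g\le e^{-L}$.

Now use $\log(1+z)\ge z-z^2/(2-2\delta)$ for $z\ge-\delta$, together with the null coupling. Uniformly in $\mu$,
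$$\sum_i\log(1+Z(x_i))\ge\int G\,d\mu-\mathcal E(\mu)/2-o_P(1).$$
So the mixture likelihood ratio satisfies $\Lambda_n\ge(1-o_P(1))\Lambda$. Every test satisfies
$$E_0[(1-\psi)\Lambda_n]+cE_0\psi\ge E_0\min(\Lambda_n,c),$$
which proves the lemma. ∎

### 6.2 Proof of Lemma 5.2

The last assertion follows from (6.1). For the others, let $q$ be even with $0\le q\le C$, and put
$$U_q=\sum_i\big(q(x_i)-Eq(\varepsilon)\big),\qquad s^2=nEq^2,\qquad\theta=E_vU_q=nE(qZ_v).$$
Suppose that $q$ is nondecreasing in $|x|$, or that $Z_v\ge0$ on the support of $q$. Then $\operatorname{Var}_vU_q\le s^2+2C\theta$. In the first case this holds because $2Cq-q^2$ is also nondecreasing.

If $A/(1+s)\to\infty$, the test $U_q>A$ therefore has level $o(1)$, and it rejects whp when $\theta\ge2A$. We let $\psi^0$ reject when any of the tests below rejects. Along the given sequence of signals, we may then assume $\theta<2A$ for each such test.

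**Step 1: total mass.** For $B\in\{3D,L\}$, take $q=n^{-1/2}\exp(\min(x^2/4,B^2))\le1$ and $A=B^{2/3}$. Here $s^2=O(B)$. For $b\ge0$,
$$Eq(b+\varepsilon)-Eq(\varepsilon)\ge cn^{-1/2}\sinh\big(\min(b,B)^2/2\big).$$
For $2\le b\le B$, this follows from $\sqrt n\,Eq(\varepsilon)\le\sqrt2$ and
$$\sqrt n\,Eq(b+\varepsilon)\ge\sqrt2\,e^{b^2/2}P\big(|2b+\sqrt2\varepsilon|\le2B\big).$$
For $b>B$, use monotonicity. For $b<2$, use $P(|b+\varepsilon|>y)-P(|\varepsilon|>y)\ge cb^2$ for $y\in[1/2,1]$. Hence
$$M_B:=n^{-1/2}\sum_i\sinh\big(\min(|v_i|,B)^2/2\big)=O(B^{2/3}).$$
In particular, $\mu_v(\mathbb R)\le2M_L\le L$ and $M_{3D}^2=o(H^2)$.

**Step 2: the zone $|x|\ge2L-3D$.** We include the test $\max|x_i|>2.5L$, which has level $o(1)$, and so may assume $\max|v_i|\le3L$.

For $b\le3L$ and $x\ge1.9L$, we have $\xi(x,b)\ge0$. More precisely, $\xi(x,b)\asymp\cosh bx-1$ if $b\le1$, and $\xi(x,b)\sim e^{bx-b^2/2}/2$ if $b\ge1$. Thus $\xi(x+y,b)\asymp e^{by}\xi(x,b)$ for $x\ge1.9L+1$ and $|y|\le1$. For $F=\sqrt{n\varphi}\,Z_v$ it follows that
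$$F(x)\le C\big(F(x+y)+F(x-y)\big).\tag{6.3}$$

Define $T=2L-o(1)$ by $n\varphi(T)=T$. The choice $q=\mathbf 1\{|x|>T\}$, $A=H$ gives
$$nE[Z_v^2;\,Z_v<1,\,|\varepsilon|>T]\le nE[Z_v;\,|\varepsilon|>T]\le2H.$$

Let $\Gamma_0=[T,T+1/T]$. To its left, place consecutive intervals $\Gamma_1,\dots,\Gamma_N$ of lengths $\min(1,2^l/T)$. Stop at the first one lying wholly to the left of $2L-3D$, so that $N=O(H^2)$. The functions
$$q_l=(n|\Gamma_l|\varphi(x))^{-1/2}\,\mathbf 1\{|x|\in\Gamma_l\}$$
are uniformly bounded. They have $s^2=2$ and $\theta_l=2|\Gamma_l|^{-1/2}\int_{\Gamma_l}F$.

Use the threshold $H^{2/3}$ for each $q_l$. The null fourth moments are bounded, so the total level is $O(NH^{-8/3})=o(1)$. Also use the threshold $H^{7/6}$ for $\sum_lq_l$. Averaging (6.3) over $0\le y\le|\Gamma_l|/2$ for $x\in\Gamma_l$, we obtain
$$\int_{2L-3D}^TF^2\le C\sum_l\theta_l^2\le C\max_l\theta_l\sum_l\theta_l\le CH^{11/6}.\tag{6.4}$$
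So this zone contributes $o(H^2)$ to $u_n^2(v)$.

**Step 3: the zone $|x|\le3D$.** Use the norm $(nEZ^2)^{1/2}$, restricted to the zone in question. A coordinate of magnitude $b$ contributes a term to $Z_v$ whose unrestricted norm is $\sqrt{2/n}\sinh(b^2/2)$. For $b>3D$, use instead $|\xi(x,b)|\le e^{x^2/2}\le e^{9D^2/2}$. The norm of $Z_v$ on this zone is therefore $O(M_{3D})=o(H)$.

**Step 4: the zone $3D\le|x|\le2L-3D$.** By (6.1), the coordinates with magnitudes in $I^\circ$ have joint norm at most $\mathcal E(\mu_v)^{1/2}\le L$. We show that the others have negligible norm.

For $b<D$, we have $0\le\xi(x,b)\le\min(1,b^2x^2)e^{b|x|-b^2/2}$ on this zone. Completing the square shows that the norm of such a coordinate is a negligible multiple of $n^{-1/2}\sinh(b^2/2)$. Sum using the bound on $M_{3D}$.

By the bound on $M_L$, at most $n^{1/4+o(1)}$ coordinates have $b>L-D$. Their terms $-1$ in $\xi$ thus have negligible norm. For $x>0$, their remaining terms in $F$ are proportional to $e^{-(x-2b)^2/4}(1+e^{-2bx})$. On this zone, the sum of these terms is at most $4e^{-(D-1)^2/4}F(x')$ for every $x'\in[2L-2D-1,2L-2D]$. By (6.4), this is negligible for a suitable $x'$.

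Adding the three zones gives $u_n^2(v)\le\mathcal E(\mu_v)+o(H^2)$. ∎

### 6.3 Limit laws

*Proof of Lemma 4.2.* We first restrict the value of $X(0)$. Fix $\epsilon\in(0,1-r)$. By (4.2), $kP(X(0)>(1+\epsilon)H)\to0$. Also,
$$kE[Y;\,X(0)<(1-\epsilon)H]=k\rho\int_\Delta e^{a^2K(s)}\,\Phi\big((1-\epsilon)H-a-aK(s)\big)ds.$$
Use $\Phi(-z)\le e^{\theta^2/2-\theta z}$ with $\theta=(2r-1+\epsilon)H\le a$. The resulting bound is largest at $K=1$, so the last display is at most
$$\exp\Big(\tfrac12H^2\big[(2r-1)^2-(2r-1+\epsilon)^2+o(1)\big]\Big)\to0.$$
We may thus restrict to $|X(0)-H|\le\epsilon_nH$, where $\epsilon_n\to0$ sufficiently slowly.

Condition on $X(0)=x$ in this range, and put
$$y(x)=\frac{\rho\,e^{ax-a^2/2}}{H}\sqrt{\frac{2\pi}{r(1-r)}}.$$
The conditional mean of $Y$ is $\rho\int_\Delta e^{axK-a^2K^2/2}$. By Laplace's method it is at most $(1+o(1))y(x)$, with asymptotic equality if $\Delta\supset[-1,1]$.

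The conditional process is $X=xK+G-G(0)K$. Hence $a(X(z/H)-x)\to-rz^2/2+rzG'(0)$ almost surely. If $\Delta\supset[-1,1]$, Fatou's lemma gives
$$\liminf Y/y(x)\ge\zeta:=\sqrt{1-r}\,e^{rG'(0)^2/2}.$$
Since $E\zeta=1$ and the means converge to one, $Y/y(x)\to\zeta$ in mean. This holds along all permitted sequences $x,\Delta$, and hence uniformly.

It remains to integrate against $k\varphi(x-a)\,dx$. With $x=H+s/H$,
$$k\varphi(x-a)\,dx=\frac{k\varphi(H-a)}H\,e^{-(1-a/H)s-s^2/(2H^2)}ds,\qquad y(x)=y(H)e^{as/H},$$
$$y(H)\sim\frac{2\pi}{\sqrt{r(1-r)}}\cdot\frac{k\varphi(H-a)}H.\tag{6.5}$$

Let $\gamma<1/4$. Then $k\varphi(H-a)/H\to\lambda(1-r)$ and $y(H)\to\nu/\sqrt{1-r}$. Since $r>1/2$, dominated convergence gives the limit
$$\lambda(1-r)\,E\int e^{-(1-r)s}\phi\big(\nu e^{r(s+\varepsilon^2/2)}\big)ds=\frac\nu{2\pi}\int e^{-(1-r)s}\phi(\nu e^{rs})\,ds=\mathcal L(\phi).$$

Let $\gamma=1/4$. Since $J(a^2)\sim\sqrt{2\pi}e^{a^2}/a$,
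$$k\varphi(x-a)\,y(x)\sim\sigma^2\varphi(x-2a)/\Phi(H-2a).$$
Take $x=H$, and use (6.5) and $H-2a=o(H)$. This gives
$$y(H)^2\asymp\frac{\varphi(H-2a)}{H\,\Phi(H-2a)}\to0.$$
The range $x>H$ contributes $O(y(H))=o(1)$. For $x\le H$ we have $y(x)\to0$, so the conditional mean of $\phi(Y)$ is $y(x)(\phi'(0)+o(1))$. Integration gives $\sigma^2\phi'(0)$.

For general $\Delta$, the conditional mean of $|\phi(Y)|$ is at most $C\min(y(x),1)$. The same integrals give the uniform bound. ∎

*Proof of Lemma 4.3.* Write $Y_l=Y_l(G_l)$ and $p=\rho\ell=EY_l$. By (4.1), we may replace $G$ by $G_l$ on each block in $S(G)$.

Let $\gamma\le1/4$. Then $Np^2\to0$, so
$$\sum_l\log(1-p+Y_l)=\sum_l\big(\log(1+Y_l)-p\big)+o_P(1).$$
The density $e^{aG(t)-a^2/2}$ shifts $G$ by $aK(\cdot-t)$. Averaging Lemma 4.2 over $t\in\Delta_1$ therefore gives $NE[Y_1\phi(Y_1)]\to\mathcal L(\phi)$.

Take $\phi(y)=((1+y)^{i\theta}-1-i\theta y)/y$. The characteristic function of the last sum is
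$$\Big[e^{-i\theta p}\Big(1+i\theta p+\frac{\mathcal L(\phi)+o(1)}N\Big)\Big]^N\to e^{\mathcal L(\phi)}=Ee^{i\theta S_\infty}.$$

Let $\gamma>1/4$. The process $e^{aG-a^2/2}$ has covariance $e^{a^2K}-1$. Hence $N\operatorname{Var}Y_1\sim\rho^2LJ(a^2)\to\sigma^2$, and the part of $S(G)$ outside the blocks has variance $o(1)$. For a small fixed $\delta>0$, Jensen's inequality and (4.3) give
$$NE|Y_1-p|^{2+\delta}\le CNp^{2+\delta}e^{(2+\delta)(1+\delta)a^2/2}=L^{o(1)}\big(L^{-1/2}e^{(1+\delta/2)a^2}\big)^\delta\to0.$$
By this Lyapunov condition, $\sum(Y_l-p)\Rightarrow N(0,\sigma^2)$. It also gives $\sum(Y_l-p)^2\to\sigma^2$ and $\max|Y_l-p|\to0$ in probability. Expanding the logarithm completes the proof. ∎

### 6.4 Extreme problems

Let $t+d(t)$ be the mean of the probability measure $K(t-y)\mu(dy)/h(t)$. This point lies in $I^\circ$. Since $K(t+s-y)=K(t-y)K(s)e^{s(y-t)}$, Jensen's inequality gives
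$$h(t+s)\ge h(t)K(s)e^{s\,d(t)}=h(t)\,e^{d(t)^2/2}K(s-d(t)).\tag{6.6}$$

*Proof of Lemma 5.3.* Put $\chi(c)=(e^{ac}-1)/c$ and $c_0=a+\sqrt H$, and define
$$\omega=h\,\min\big(\chi(h),2\chi(c_0)\big).$$
The first two claims follow from $h\le2H$ and $a\le H$.

The power series of $\chi$ has positive coefficients. So (6.6) gives
$$\chi(h(t+s))+\chi(h(t-s))\ge2\chi(h(t)K(s)).$$
Put $\bar h_j=\min(h_j,c_0)$. Expanding the factor $h$ in $\omega$ and pairing $s$ with $-s$, we get
$$\int_{\mathbb R}\omega\ge\sum_j\mu_j\int K(s)\,\chi(\bar h_jK(s))\,ds=\sum_j\frac{\mu_j}{\bar h_j}J(a\bar h_j)\ge\sum_jp_jJ(a\bar h_j).\tag{6.7}$$

Let $A=J'(a^2)/2$ and $B=Aa^2-J(a^2)$. Since $a^2\ge y_*$, we have $B\ge0$, with equality if $a^2=y_*$. Hence $Bm=Bk$ in all cases.

The function $(J(ac)+B)/c^2$ is convex on $c>0$, and its derivative vanishes at $c=a$. Thus $J(ac)\ge Ac^2-B$ for all $c\ge0$. Also,
$$J(ac_0)\ge e^{a^2+\sqrt H}/(CH)\ge4H^2A.$$
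Since $h_j\le2H$, it follows that $J(a\bar h_j)\ge Ah_j^2-B$ for every $j$. By (6.7), (5.2) and $A\le CJ(a^2)$,
$$\int_{\mathbb R}\omega\ge A\,\mathcal E(\mu)-Bm\ge kJ(a^2)-o(AH^2)=(1-o(1))\,kJ(a^2).$$
The integral outside $I$ is negligible, because $\mu$ is supported in $I^\circ$ and has mass at most $L$. ∎

*Proof of Lemma 5.4.* Put $y_j=h_j^2-a^2$ and $M=\log H$. By (5.2),
$$\sum_jp_jy_j\ge a^2\Big(m-\sum_jp_j\Big)-o(m)\ge-o(m).\tag{6.8}$$

*First suppose that $\sum_jp_j(y_j^+)^2\ge Mm$.* Divide the line into unit cells. An atom in a cell has $h_j\ge K(1)\mu(\text{cell})$, so the weights $p_j$ in a cell sum to at most $\sqrt e$.

In each cell, select the atom with the largest positive $y_j$, if there is one. Keep the best residue class of cells modulo six. The atoms kept are at least five apart and satisfy $\sum y_j^2\ge Mm/10$.

Put $s_j=t_j+d(t_j)$ and $c_j=\min(h_j,a+H^{-1/2})$. By (6.6), $h\ge c_jK(\cdot-s_j)$ and $e^{d(t_j)^2/2}\le2H/a\le5$. Thus $|d(t_j)|<2$, and the $s_j$ are at least one apart.

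Since $y_j\le3H(h_j-a)$ and $y_j\le4H^2$,
$$e^{\theta(c_j-a)}\ge\min\big(e^{\epsilon y_j/3},e^{\epsilon\sqrt H}\big)\ge c\,y_j^2.$$
The required sum is therefore at least $cMm/10\ge m$.

*Now suppose that $\sum_jp_j(y_j^+)^2<Mm$.* The Cauchy–Schwarz inequality and (6.8) give
$$m-\sum_jp_j\le2\sqrt M\,m/a^2.\tag{6.9}$$
Keep the atoms with $p_j\ge1-1/a$ and $|y_j|\le M^2$, and put $s_j=t_j$, $c_j=h_j$. Then $|c_j-a|\le M^2/a\le H^{-1/2}$. Two such atoms satisfy
$$\mu_iK(t_i-t_j)\le h_j-\mu_j\le h_j/a,$$
so their distance tends to infinity uniformly. Now move each $s_j$ to $t_j+d(t_j)$. As above, this moves it by less than two, and (6.6) gives $h\ge c_jK(\cdot-s_j)$.

Put $\vartheta=\theta/(2a)\in[\epsilon/2,2]$. For the atoms kept,
$$e^{\theta(c_j-a)}=(1+o(1))e^{\vartheta y_j},\qquad e^{\vartheta y_j}\ge p_j(1+\vartheta y_j).$$
By (6.8) and (6.9), the sum of $p_j(1+\vartheta y_j)$ over all atoms is at least $m-o(m)$. The discarded atoms contribute at most $o(m)$ to this sum:

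- Those with $y_j<-M^2$ contribute negative terms.
- Those with $y_j>M^2$ contribute at most $CM^{-2}\sum_jp_j(y_j^+)^2\le Cm/M$.
- The rest number at most $2\sqrt M\,m/a$, by (6.9), and each contributes at most $CM^2$.

This proves the lemma. ∎
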